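\documentclass{amsart}
\usepackage{amsmath,amssymb,stmaryrd}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\ul}{\bar{\mathfrak u}_\ell}
\newcommand{\yl}{\bar y_\ell}
\newcommand{\pl}{\bar p_\ell}
\newcommand{\zn}{\zeta_{\rm near}}
\newcommand{\zf}{\zeta_{\rm far}}
\newcommand{\err}{\mathrm{err}_\ell}
\newcommand{\step}[2]{\smallskip\underline{Step #1.} (#2)}

\begin{document}

\title[Adaptive linear elements for bang-bang control]{Adaptive linear finite elements for bang-bang control on convex polygons: the rate $9/10$ for $H^2$ targets without structural assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49M25, 65N15, 65N30, 65N50}
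\keywords{optimal control problems, bang-bang control, a posteriori analysis, adaptive finite elements, rates of convergence}

\begin{abstract}
We study the variational discretization, with linear finite elements, of a box-constrained Poisson control problem without Tikhonov term on a convex polygon. We construct an a posteriori error estimator that accounts for the switching set. Up to a logarithm, it bounds the errors in the state and in the cost with no structural assumption on the adjoint state. If the desired state lies in $H^2$, an adaptive loop driven by this estimator attains a state error of order $N^{-9/10}$ with $N$ elements, up to logarithms. Singular and chattering controls are allowed. Under the usual structural assumption with exponent one, the same loop attains $N^{-1}$, up to logarithms. An example on a square shows that $9/10$ is the best exponent for error bounds that remain valid under further refinement. In particular, no reliable and quasi-monotone estimator can give a better rate in general.
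\end{abstract}

\maketitle

\section{Introduction}

This work asks how fast adaptive linear finite elements can approximate an elliptic optimal control problem without control cost when nothing is known about its switching set. Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon, let $f,y_\Omega\in L^2(\Omega)$, and let $a<b$. The problem reads
\begin{equation}\label{ocp}
\min_{u\in\mathbb U_{ad}}J(u):=\tfrac12\|y_u-y_\Omega\|_\Omega^2,\qquad -\Delta y_u=u+f\text{ in }\Omega,\quad y_u=0\text{ on }\partial\Omega,
\end{equation}
where $\mathbb U_{ad}:=\{u\in L^2(\Omega):a\le u\le b\}$.

The optimal control $\bar u$ follows the sign of the adjoint state $\bar p$. It may switch infinitely often, or take intermediate values on a set where $\bar p$ vanishes. Error analyses usually limit such degeneracy through the \emph{structural assumption}
\begin{equation}\label{S}
|\{x\in\Omega:|\bar p(x)|\le\varepsilon\}|\le\mathfrak C\varepsilon^\beta\qquad\forall\varepsilon>0,
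\end{equation}
with $\beta\in(0,1]$. This is a condition on the unknown solution, and it is void for $\beta=0$. Deckelnick and Hinze \cite{DH} analyzed the variational discretization \cite{H} under \eqref{S}. Without it, they obtained a state error of order $h$ on quasi-uniform meshes, that is, $N^{-1/2}$ for $N$ elements. Semilinear problems were treated under growth conditions in \cite{CM,J}. We know of no better published rate for linear elements that is free of assumptions on the structure of the solution.

A posteriori estimates for regularized versions of \eqref{ocp} were derived by Wachsmuth \cite{W1,W2}. Our starting point is the work of Fuica \cite{F}, who studied the unregularized scheme. He proved that a residual estimator is locally efficient and that, under \eqref{S}, its $\beta$-th power bounds the error. Extensions to nonlinear equations appear in \cite{FJ1,FJ2}. These results leave three questions open. Reliability depends on \eqref{S} or on a growth condition. The estimator does not account for the switching set, as is pointed out in \cite[Section 4.1]{F}. Finally, no rate of convergence is proved for the adaptive loop.

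We answer these questions in two dimensions, with the discretization of \cite{DH,F} left unchanged.
\begin{itemize}
\item We weight the adjoint residuals of \cite{F} according to their position relative to the discrete switching set. The resulting estimator is reliable, up to a logarithm, for all $f,y_\Omega\in L^2(\Omega)$ (Theorem \ref{thm:rel}).
\item If $y_\Omega\in H^2(\Omega)$, an adaptive loop attains the state error $N^{-9/10}$, up to logarithms, without \eqref{S}. If \eqref{S} holds, the same loop attains $N^{-1/(2-\beta)}$, up to logarithms, for $y_\Omega\in L^2(\Omega)$ and without knowing $\beta$ (Theorem \ref{thm:rate}).
\item On a square there is a bang-bang problem with smooth $y_\Omega$ such that, along a sequence $N\to\infty$, every bisection mesh with at most $N$ elements has a refinement with state error at least $N^{-9/10-o(1)}$ (Theorem \ref{thm:sharp}). Reliability and quasi-monotonicity, two basic properties in the theory of adaptivity \cite{CFPP}, are therefore incompatible with a general rate above $9/10$.
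\end{itemize}
The exponent comes from $\bar p=x_1^2-\delta^2$, which has two nearby switching lines. Adjoint errors of size $\delta^2$, generated as far as $\delta^{1/3}$ from these lines, can change the state by $\delta^{3/2}$. Removing them takes $\delta^{1/3}\delta^{-2}=(\delta^{3/2})^{-10/9}$ elements.

Our rates count elements, not arithmetic operations. We do not claim that the new estimator is efficient, and the lower bound does not exclude special meshes on which errors cancel.

Several tools are borrowed. Green's functions are used as in \cite{N}, and the radius in our indicator imitates the critical radius for Schr\"odinger operators \cite{Sh}. Lemma \ref{lem:decay} combines local energy estimates \cite{NS,DGS} with hole filling \cite{Wi}. Bounding sublevel sets by divided differences is classical; see \cite{CCW}. The marking rule is a dynamic version of the modified errors of Binev and DeVore \cite{BD,B}.

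Section \ref{sec:ocp} presents the scheme and section \ref{sec:post} the estimator. Section \ref{sec:loc} shows that the estimator is controlled by its values on a small fixed set of triangles. The rates follow in section \ref{sec:rate}, and the lower bound in section \ref{sec:sharp}.

\subsection{Notation}
The symbols $(\cdot,\cdot)_G$ and $\|\cdot\|_G$ refer to $L^2(G)$. We put $B(x,r):=\{y\in\Omega:|y-x|<r\}$, so that $B(x,\infty)=\Omega$. The distance from $x$ to the vertices of $\Omega$ is $R(x)$. Constants hidden in $\lesssim$ and $\approx$, as well as the generic constant or exponent $C$, may depend on $\Omega$, the initial mesh, and the data. They do not depend on the current mesh or on the parameters $\varepsilon,\Lambda,n,\tau$ used below.

\section{The optimal control problem}\label{sec:ocp}

\subsection{Weak formulation}
For $g\in L^2(\Omega)$, let $Sg\in H_0^1(\Omega)$ solve $-\Delta Sg=g$. By convexity, $\|Sg\|_{H^2(\Omega)}\lesssim\|g\|_\Omega$ \cite{G}. The unique solution $\bar u\in\mathbb U_{ad}$ of \eqref{ocp} is characterized by \cite{DH}
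\begin{equation}\label{opt}
\bar y=S(\bar u+f),\quad \bar p=S(\bar y-y_\Omega),\quad \bar u=a\text{ on }\{\bar p>0\},\quad \bar u=b\text{ on }\{\bar p<0\}.
\end{equation}

\subsection{Finite element approximation}
A \emph{mesh} is a conforming triangulation obtained by newest vertex bisection from an initial triangulation $\T_0$ with matching refinement edges. A triangle $T$ has diameter $h_T$ and barycenter $x_T$. The union of the elements that touch $T$ is $\omega_T$, and $d_T:=\operatorname{diam}\omega_T$. We use three known facts \cite{BDD,St,CKNS}.
\begin{itemize}
\item[(M1)] Meshes are uniformly shape regular. Uniform refinements of $\T_0$ and overlays of two meshes are meshes.
\item[(M2)] If $T$ is bisected and conformity is restored, each new element $T'$ satisfies $h_{T'}\gtrsim h_T$ and $\operatorname{dist}(T',T)\lesssim h_{T'}$.
\item[(M3)] If $\T_{j+1}$ is the coarsest refinement of $\T_j$ in which $\mathcal M_j\subset\T_j$ is bisected, then $\#\T_\ell-\#\T_0\lesssim\sum_{j<\ell}\#\mathcal M_j$.
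\end{itemize}
For a mesh $\T_\ell$ we set $\iota=\iota_\ell:=2+\max_{T\in\T_\ell}|\log h_T|$. For $0<h\le1$, let $\T_\ell^h$ be the overlay of $\T_\ell$ with the coarsest uniform mesh whose diameters are at most $h$. There is $c_0>0$ such that
\begin{equation}\label{c0}
h_T\ge c_0h\quad\text{whenever $\omega_T$ contains an element of }\T_\ell\setminus\T_\ell^h.
\end{equation}

Let $\mathbb V_\ell\subset H_0^1(\Omega)$ consist of the continuous piecewise affine functions, and let $S_\ell g\in\mathbb V_\ell$ be the Galerkin approximation of $Sg$. The discrete problem replaces $S$ by $S_\ell$ and keeps $\mathbb U_{ad}$. Any of its solutions $\ul$ satisfies
\begin{equation}\label{opth}
\yl=S_\ell(\ul+f),\ \ \pl=S_\ell(\yl-y_\Omega),\ \ \ul=a\text{ on }\{\pl>0\},\ \ \ul=b\text{ on }\{\pl<0\}.
\end{equation}
We measure the error by
\[
\err^2:=\|\bar y-\yl\|_\Omega^2+J(\ul)-J(\bar u),
\]
and we introduce $\hat y:=S(\ul+f)$, $\hat p:=S(\yl-y_\Omega)$, and $\zeta:=\hat p-\pl$.

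\section{A posteriori error estimates}\label{sec:post}

\subsection{The error estimator}
With $e$ ranging over the interior edges of $T$, the indicators of \cite{F} are
\begin{align*}
E_{st,T}^2&:=h_T^4\|\ul+f\|_T^2+\sum\nolimits_e h_T^3\|\llbracket\nabla\yl\cdot\mathbf n\rrbracket\|_e^2,\\
t_T&:=h_T\|\yl-y_\Omega\|_T+h_T\max\nolimits_e\|\llbracket\nabla\pl\cdot\mathbf n\rrbracket\|_{L^\infty(e)}.
\end{align*}
The standard $L^2$ estimate \cite[Section 2.4]{AO}, inverse estimates, and discrete stability give
\begin{equation}\label{basic}
\|\hat y-\yl\|_\Omega^2\lesssim\sum_TE_{st,T}^2,\qquad \sum_T\big(h_T^{-2}E_{st,T}^2+t_T^2\big)\lesssim1.
\end{equation}
Put $R_T:=R(x_T)+h_T$ and
\[
K_T(r):=\frac1{(r+h_T)^2}+\frac1{(r+h_T)R_T},\quad k_T(x):=|T|K_T(|x-x_T|),\quad \varphi(t,p):=\frac{t^2}{t+|p|},
\]
with $\varphi(0,0):=0$. For $t\ge0$ and $0<r\le\infty$ define
\[
\Psi_T(t,r):=|T|K_T(r)\frac{t^2}{r^2}+\int_{B(x_T,r)}k_T\,\varphi(t,\pl).
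\]
Let $\Psi_T(t)$ be the minimum of $\Psi_T(t,r)$ over $r=\infty$ and $r=2^jd_T$, $j\ge3$. Finite radii above $\operatorname{diam}\Omega$ can be ignored, so this minimum is computable. The indicators and the estimator are
\begin{equation}\label{est}
E_T^2:=E_{st,T}^2+h_T^6+\Psi_T(t_T),\qquad \eta_\ell^2(\G):=\sum_{T\in\T_\ell\cap\G}E_T^2,\qquad\eta_\ell:=\eta_\ell(\T_\ell).
\end{equation}
The integral in $\Psi_T$ measures how much the residual on $T$ can alter the sign of $\pl$ within distance $r$. The first term pays for its smooth influence beyond that distance.

We record some elementary properties. Rounding $r$ down, or taking $r=\infty$, gives
\begin{equation}\label{psi}
\Psi_T(t)\lesssim\Psi_T(t,r)\quad(8d_T\le r\le\infty),\qquad \Psi_T(t)\le t\int_\Omega k_T\lesssim t\,h_T.
\end{equation}
Distinguishing $|q|\le t$ from $|q|>t$ gives
\begin{equation}\label{shift}
\varphi(t,p)\le2\varphi(t,p+q)+\varphi(|q|,p).
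\end{equation}
Both $\Phi=\varphi(\cdot,p)$ and $\Phi=\Psi_T$ satisfy
\begin{equation}\label{jensen}
\Phi(\lambda t)\le\max\{\lambda,\lambda^2\}\Phi(t),\qquad \Phi\Big(\sum_i\lambda_it_i\Big)\le4W\sum_i\lambda_i\Phi(t_i)
\end{equation}
for $\lambda,\lambda_i\ge0$ and $W\ge\max\{1,\sum_i\lambda_i\}$. The first inequality is immediate. For the second, let $t=\sum_i\lambda_it_i$. The indices with $t_i\ge t/(2W)$ carry at least half of this sum, and for them the first inequality gives $\Phi(t_i)/t_i\ge\Phi(t)/(2Wt)$.

\subsection{Reliability}

\subsubsection{Auxiliary bounds}

\begin{lemma}[kernel estimates]\label{lem:kernel}
For $y\in\Omega$, $T\in\T_\ell$, $r\ge h_T$, and $\rho>0$,
\begin{equation}\label{ker}
\sum_{T'}k_{T'}(y)\lesssim\iota,\qquad \int_{B(x_T,r)}k_T\lesssim\iota|T|r^2K_T(r),\qquad \rho^{-2}\int_{B(y,\rho)}k_T\lesssim\iota\,k_T(y).
\end{equation}
If $8d_T\le r\le\infty$ and $t\ge0$, then
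\begin{equation}\label{transfer}
\sum_{T':\ |x_{T'}-x_T|<r/2,\ 16d_{T'}\le r}k_T(x_{T'})\,\Psi_{T'}(t)\lesssim\iota\,\Psi_T(t,r).
\end{equation}
\end{lemma}

\begin{proof}
Let $\varrho(x):=|x-y|+h$ with $h\ge\min_{T'}h_{T'}$. Then
\[
\int_\Omega\big(\varrho^{-2}+(\varrho R)^{-1}\big)\lesssim\iota,\qquad \int_\Omega\varrho^{-2}R^{-1}\lesssim\frac{\iota}{R(y)+h}.
\]
For the first bound, split $\Omega$ according to $R\ge\varrho$, $h\le R<\varrho$, and $R<h$. The second follows because $R(y)+h\le R+\varrho$. Comparing each term with an integral over $T'$ proves the first estimate in \eqref{ker}. The second is a computation in polar coordinates. The third is clear if $|y-x_T|+h_T\ge2\rho$, and otherwise follows from the second with $r=3\rho$.

Now take $y=x_T$ and $h=h_T$. Since $h_{T'}\lesssim|x_{T'}-x_T|$ for $T'\ne T$, we obtain, for $r\ge h_T$,
\begin{multline*}
\sum_{|x_{T'}-x_T|<r}k_T(x_{T'})|T'|K_{T'}(r)\\
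\lesssim|T|\int_{B(x_T,Cr)}\Big(\frac1{\varrho^2}+\frac1{\varrho R_T}\Big)\Big(\frac1{r^2}+\frac1{rR}\Big)\lesssim\iota|T|K_T(r).
\end{multline*}
It follows that $\sum_{T'}k_T(x_{T'})k_{T'}(x)\lesssim\iota k_T(x)$. Indeed, if $\varrho(x_{T'})\ge\varrho(x)/2$, then $k_T(x_{T'})\le4k_T(x)$ and \eqref{ker} applies. Otherwise $|x-x_{T'}|\ge\varrho(x)/2$, and the last display applies with $r=\varrho(x)$. These two bounds and $\Psi_{T'}(t)\lesssim\Psi_{T'}(t,r/2)$ prove \eqref{transfer}.
\end{proof}

\begin{lemma}[splitting of the adjoint error]\label{lem:split}
For any radii $r_T\in[8d_T,\infty]$ we have $\zeta=\zn+\zf$, where $\zf\in H^2(\Omega)\cap H_0^1(\Omega)$ and
\begin{gather}
|\zn|\lesssim\sum_Tt_Tk_T\mathbf 1_{B(x_T,r_T/4)},\label{near}\\
\|\zf\|_{H^2(\Omega)}^2+\int_\Omega\varphi(|\zn|,\pl)\lesssim\iota\sum_T\Psi_T(t_T,r_T).\label{far}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Pi$ be the Scott--Zhang projection \cite{SZ}. Galerkin orthogonality gives $(\nabla\zeta,\nabla v)_\Omega=\sum_T\mathcal R_T(v)$ for $v\in H_0^1(\Omega)$, where
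\[
\mathcal R_T(v):=(\yl-y_\Omega,v-\Pi v)_T-\tfrac12\sum\nolimits_e(\llbracket\nabla\pl\cdot\mathbf n\rrbracket,v-\Pi v)_e.
\]
The embedding $W^{1,1}\hookrightarrow L^2$ and the trace inequality in $W^{1,1}$ yield
\begin{equation}\label{res}
|\mathcal R_T(v)|\lesssim t_T\min\big\{h_T^{-1}\|\nabla v\|_{L^1(\omega_T)},\|D^2v\|_{L^1(\omega_T)}\big\}.
\end{equation}
Define $\zeta_T\in H_0^1(\Omega)$ by $(\nabla\zeta_T,\nabla v)_\Omega=\mathcal R_T(v)$. Then $\zeta=\sum_T\zeta_T$, the function $\zeta_T$ is harmonic outside $\omega_T$, and $\zeta_T(x)=\mathcal R_T(G(x,\cdot))$, where $G$ is the Green's function.

On convex domains, $|\nabla_x^j\nabla_yG(x,y)|\lesssim|x-y|^{-1-j}$ for $j=0,1$ \cite[Proposition 1]{Fr}. A disc about $y$ whose radius is a small multiple of $\min\{|x-y|,R(y)\}$ meets at most one side of $\Omega$. Odd reflection and interior estimates therefore give
\[
|\nabla_x^jD_y^2G(x,y)|\lesssim|x-y|^{-1-j}\big(|x-y|^{-1}+R(y)^{-1}\big).
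\]
Note also that $\int_{\omega_T}R^{-1}\lesssim|T|/R_T$. We use the first bound in \eqref{res} if $|x-x_T|<\frac43d_T$, and the second otherwise. This gives
\[
|\zeta_T|\lesssim t_Tk_T\ \text{ in }\Omega,\qquad |\nabla\zeta_T(x)|\lesssim\frac{t_Tk_T(x)}{|x-x_T|}\ \text{ if }|x-x_T|\ge\tfrac43d_T.
\]

Let $\chi_T$ be a standard cutoff that equals one on $B(x_T,r_T/6)$ and vanishes outside $B(x_T,r_T/4)$. Set $\zn:=\sum_T\chi_T\zeta_T$, so that \eqref{near} holds. The function $\Delta((1-\chi_T)\zeta_T)$ is supported between these two balls and is bounded there by $Ct_Tr_T^{-2}k_T$. The Cauchy--Schwarz inequality and \eqref{ker} give $\|\Delta\zf\|_\Omega^2\lesssim\iota\sum_T|T|K_T(r_T)t_T^2r_T^{-2}$. The other half of \eqref{far} follows from \eqref{near}, \eqref{jensen}, and \eqref{ker}.
\end{proof}

\subsubsection{Reliability estimate}

\begin{theorem}[reliability without structural assumptions]\label{thm:rel}
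Let $\Omega$ be a convex polygon and $f,y_\Omega\in L^2(\Omega)$. On every mesh and for every discrete solution,
\[
\err^2\lesssim\sum_TE_{st,T}^2+\iota\sum_T\Psi_T(t_T)\le\iota\,\eta_\ell^2.
\]
\end{theorem}

\begin{proof}
Put $w:=\ul-\bar u$ and $z:=Sw=\hat y-\bar y$. By \eqref{opt} and \eqref{opth},
\begin{equation}\label{sign}
\bar pw=|\bar p||w|,\qquad \pl w=-|\pl||w|.
\end{equation}
Since $(\bar p-\hat p,w)_\Omega=(\bar y-\yl,z)_\Omega$, we obtain
\[
\int_\Omega(|\bar p|+|\pl|)|w|+\|z\|_\Omega^2=(\hat y-\yl-\Delta\zf,z)_\Omega+(\zn,w)_\Omega.
\]
We have $|\zn|\le|\pl|+\varphi(|\zn|,\pl)$ and $|w|\le b-a$. Hence
\[
J(\ul)-J(\bar u)=\int_\Omega|\bar p||w|+\tfrac12\|z\|_\Omega^2\le\tfrac12\|\hat y-\yl-\Delta\zf\|_\Omega^2+(b-a)\int_\Omega\varphi(|\zn|,\pl).
\]
Apply Lemma \ref{lem:split} with the minimizing radii, then use \eqref{basic} and $\|\bar y-\yl\|_\Omega\le\|z\|_\Omega+\|\hat y-\yl\|_\Omega$.
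\end{proof}

\section{Localization of the estimator}\label{sec:loc}

\subsection{A local bound for the residuals}
Given a splitting as in Lemma \ref{lem:split}, put
\[
\tilde p:=\hat p-\zf=\pl+\zn\in H^2(\Omega)\cap H^1_0(\Omega),\qquad H:=|D^2(\hat p-\bar p)|+|D^2\zf|.
\]

\begin{lemma}[residuals of small elements]\label{lem:decay}
There is $\gamma\in(0,1]$ with the following property. Let $T'\in\T_\ell$, $d_{T'}\le h$, $64h\le\rho\le1$, and $B:=B(x_{T'},\rho)$. Let $\mathcal C$ be the set of $T\in\T_\ell$ with $h_T\ge c_0h$ and $\omega_T\cap B\ne\emptyset$. Then
\[
t_{T'}\lesssim M+\Big(\frac h\rho\Big)^{\gamma}\rho^{-2}\|\zn\|_{L^1(B)},\qquad M:=h\|D^2\bar p\|_B+\rho\|H\|_B+\sum_{T\in\mathcal C}t_T.
\]
\end{lemma}

\begin{proof}
Let $I$ be the nodal interpolation on $\T_\ell^h$, and extend $\theta:=I\tilde p-\pl$ by zero outside $\Omega$. Write $D_s$ for the full disc of radius $s$ about $x_{T'}$. Let $v\in H_0^1(\Omega)$ be piecewise affine on $\T_\ell^h$ and vanish outside $D_{\rho/2}$. By \eqref{c0}, $\mathcal R_T(v)=0$ for $T\notin\mathcal C$. Thus
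\begin{equation}\label{almost}
(\nabla\theta,\nabla v)_\Omega=(\nabla(I\tilde p-\tilde p),\nabla v)_\Omega+\sum_{T\in\mathcal C}\mathcal R_T(v)+(\Delta\zf,v)_\Omega\lesssim M\|\nabla v\|_\Omega.
\end{equation}

\step1{Caccioppoli inequality}
Let $4h\le s\le\rho/4$. Choose a continuous cutoff $0\le\chi\le1$, piecewise affine on $\T_\ell^h$, with $\chi=1$ on $D_s$, $\chi=0$ outside $D_{2s}$, and $|\nabla\chi|\lesssim1/s$. Let $\theta_c:=\theta-c$, where the constant $c$ is zero unless $D_{2s}\subset\Omega$. We claim that
\begin{equation}\label{cacc}
X:=\|\nabla(\chi^3\theta_c)\|_\Omega\lesssim M+Y,\qquad Y:=s^{-1}\|\chi^2\theta_c\|_{\Omega\cap D_{2s}\setminus D_s}.
\end{equation}
Put $v:=I(\chi^6\theta_c)$. On an element $K$ where $\chi$ is constant, $v=\chi^6\theta_c$. On any other element, with $\bar\chi:=\max_K\chi$,
\[
\|\nabla(\chi^6\theta_c-v)\|_K\lesssim h_K\big(s^{-2}\bar\chi^4\|\theta_c\|_K+s^{-1}\bar\chi^5\|\nabla\theta\|_K\big).
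\]
We use $h_K\|\nabla\theta\|_K\lesssim\|\theta_c\|_K$ and the equivalence $\bar\chi^j\|q\|_K\approx\|\chi^jq\|_K$ for affine $q$. They give $|(\nabla\theta,\nabla(\chi^6\theta_c-v))_\Omega|\lesssim Y(X+Y)$ and $\|\nabla v\|_\Omega\lesssim X+Y$. With \eqref{almost},
\[
X^2=(\nabla\theta,\nabla(\chi^6\theta_c))_\Omega+\|\theta_c\nabla\chi^3\|_\Omega^2\lesssim(M+Y)(X+Y),
\]
which proves \eqref{cacc}.

\step2{decay}
If $D_{2s}\subset\Omega$, let $c$ be the mean of $\theta$ on $D_{2s}\setminus D_s$. Otherwise, by convexity, $\theta$ vanishes on a fixed fraction of $D_{4s}\setminus D_s$. In both cases \eqref{cacc} and Poincar\'e's inequality give $\|\nabla\theta\|_{D_s}^2\le C(M^2+\|\nabla\theta\|_{D_{4s}\setminus D_s}^2)$. Adding $C\|\nabla\theta\|_{D_s}^2$ to both sides and iterating, we find
\[
\|\nabla\theta\|_{D_{4h}}\lesssim M+(h/\rho)^\gamma\|\nabla\theta\|_{D_{\rho/4}}.
\]
Next take $s=\rho/4$ and $c=0$. The H\"older and Sobolev inequalities give
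\[
Y\lesssim\rho^{-1}\|\chi^3\theta\|_{L^4(\Omega)}^{2/3}\|\theta\|_{L^1(D_{\rho/2})}^{1/3}\lesssim X^{2/3}\big(\rho^{-2}\|\theta\|_{L^1(D_{\rho/2})}\big)^{1/3}.
\]
Since $\theta=\zn+I\tilde p-\tilde p$, estimate \eqref{cacc} and Young's inequality yield $\|\nabla\theta\|_{D_{\rho/4}}\lesssim M+\rho^{-2}\|\zn\|_{L^1(B)}$.

Finally, compare $\nabla\pl$ with the mean of $\nabla\tilde p$ on each pair of adjacent elements, and recall that $\yl-y_\Omega=-\Delta\hat p$. This gives
\[
t_{T'}\lesssim\|\nabla(\tilde p-\pl)\|_{\omega_{T'}}+h\|D^2\tilde p\|_{\omega_{T'}}+h\|\Delta\hat p\|_{T'}\lesssim\|\nabla\theta\|_{D_{4h}}+M.\qedhere
\]
\end{proof}

\subsection{Resolution of the switching set}
We now construct ideal local mesh sizes. They are used only in the analysis. Let $0<\varepsilon\le1/2$ and $L:=1+|\log\varepsilon|$. A \emph{zone} is a set $Z\subset\Omega$ together with numbers $\rho,\mu>0$ and $r\in(0,\infty]$ such that, for all $x\in Z$,
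\[
\varepsilon^5\lesssim\rho\le\min\{r,\varepsilon^{1/2}\},\qquad \rho\|D^2\bar p\|_{B(x,\rho)}\lesssim\mu,\qquad r\le R(x)\ \text{ or }\ r=\infty.
\]
Its \emph{size} is the least number of discs of radius $\rho$ that cover $Z$. With $Z^+:=\bigcup_{x\in Z}B(x,r)$, its \emph{cost} at a function $g$ is
\[
\mu^2r^{-4}|Z^+|+\int_{Z^+}\varphi(\mu,\bar p+g).
\]
From now on, $\kappa$ denotes either of the exponents
\begin{equation}\label{kappa}
\kappa=\frac9{10}\ \text{ if }y_\Omega\in H^2(\Omega),\qquad \kappa=\frac1{2-\beta}\ \text{ if \eqref{S} holds with }\beta\in[0,1].
\end{equation}

\begin{lemma}[covering by zones]\label{lem:zones}
In either case of \eqref{kappa}, $\Omega$ can be covered by finitely many zones of total size $\lesssim L^C\varepsilon^{-1/\kappa}$ whose total cost is $\lesssim L^C\varepsilon^2$ at every $g$ with $\|g\|_{H^2(\Omega)}\le\varepsilon$.
\end{lemma}

\begin{proof}
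We consider only dyadic squares $Q$ that meet $\Omega$. The side of $Q$ is $s=s_Q\le1$. The set $Q^*:=\Omega\cap5Q$ is convex and contains a disc of radius $\gtrsim s$, so scaled Sobolev and Poincar\'e inequalities hold on it uniformly.

Assume first \eqref{S}, and put $\mu:=\varepsilon^{2-\beta}$ and $r:=\infty$. Start from the largest squares with $s\le\varepsilon^{1/2}$ and subdivide while $s\|D^2\bar p\|_{Q^*}>\mu$. At most $C\min\{s^{-2},s^2\mu^{-2}\}$ squares of side $s$ are subdivided, so $\lesssim1/\mu$ squares result. Those of equal side $\rho$ form one zone, and there are $\lesssim L$ zones. Since $|g|\lesssim\varepsilon$, each costs at most $C(\mu/\varepsilon)\int_\Omega\varphi(\varepsilon,\bar p)\lesssim L\mu\varepsilon^\beta=L\varepsilon^2$.

In the rest of the proof $y_\Omega\in H^2(\Omega)$. We proceed in three steps.

\step1{partition}
We have $\Delta\bar p\in H^2(\Omega)$. On discs whose radius is a small multiple of $R$, apply interior or flat-boundary regularity to $\bar p$ minus an affine approximation, chosen to vanish on the side in the boundary case. Summation gives the standard bounds
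\begin{equation}\label{reg}
\|R^jD^{2+j}\bar p\|_\Omega\lesssim1,\qquad j=0,1,2.
\end{equation}
Consider the maximal squares $W$ with $R\ge5s_W$ on $W$. There are $\lesssim L$ of them with $s_W\ge\varepsilon^2$. They cover $\Omega$ except for a set where $R\lesssim\varepsilon^2$. We make that set a zone with $\rho=\mu=\varepsilon^2$ and $r=\infty$. Its size is $\lesssim1$ and its cost is $\lesssim\varepsilon^2$.

For $Q\subset W$ set
\[
A_Q:=s\|D^2\bar p\|_{L^\infty(Q^*)}+s^3,
\]
with the spectral norm. By \eqref{reg}, $A_W\lesssim1$. Moreover, $A_Q$ at least halves under subdivision. Call $Q$ \emph{curved} if there is a unit vector $\nu$ with $|\partial_\nu^2\bar p|\ge A_Q/(4s)$ on $Q^*$. Subdivide each $W$ until every square is curved or has $A_Q\le\varepsilon^{3/2}$. This takes $\lesssim L$ levels and leaves $s\gtrsim\varepsilon^{7/2}$. We claim that the final squares satisfy
\begin{equation}\label{sumA}
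\sum_Q\max\{A_Q^{2/3},\varepsilon\}\lesssim L^4.
\end{equation}

\step2{proof of \eqref{sumA}}
A final square is one of the $W$, or its parent is not curved and has $A>\varepsilon^{3/2}$. It thus suffices to prove $\sum A_Q^{2/3}\lesssim L^{5/3}$ for the non-curved squares of one side $s$ in one $W$.

Put $F:=D^2\bar p$. Let $\mathfrak a_Q$ be the mean of $\nabla F$ on $Q^*$, and let $\mathfrak b_Q:=s_Q+\|D^2F\|_{Q^*}$. On $Q^*$, the function $F$ is within $Cs_Q\mathfrak b_Q$ of an affine function with gradient $\mathfrak a_Q$. Telescoping gives $|\mathfrak a_Q-\mathfrak a_{Q'}|\lesssim L\mathfrak b_{Q'}$ for $Q\subset Q'\subset W$. By H\"older's inequality and \eqref{reg}, on each level
\begin{equation}\label{sumb}
\sum_{Q\subset W}(s_Q^2\mathfrak b_Q)^{2/3}\lesssim(s_W^2\mathfrak b_W)^{2/3}\lesssim1.
\end{equation}
If $Q$ is not curved, then $\|F\|_{L^\infty(Q^*)}\le\max\{s^2,2\operatorname{osc}_{Q^*}F\}$. Therefore
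\begin{equation}\label{noncurved}
A_Q\lesssim s^2(|\mathfrak a_Q|+\mathfrak b_Q).
\end{equation}

Call $Q'$ \emph{steep} if $|\mathfrak a_{Q'}|\ge C_*L\mathfrak b_{Q'}$, where $C_*$ is large. By \eqref{sumb} and \eqref{noncurved}, the squares that are neither curved nor steep contribute $\lesssim L^{2/3}$. Each remaining square lies in a maximal steep square $Q'\subset W$, of side $s'$. Either $Q'=W$ and $s'^2|\mathfrak a_{Q'}|\lesssim1$, or $|\mathfrak a_{Q'}|\lesssim L\mathfrak b_{Q''}$ for the parent $Q''$. Summing \eqref{sumb} over the levels, we get
\[
\sum_{Q'}(s'^2|\mathfrak a_{Q'}|)^{2/3}\lesssim L^{5/3}.
\]
Fix $Q'$. Chaining squares of side $s$ along a segment shows that
\[
|F(x)-F(x')-\mathfrak a_{Q'}(x-x')|\lesssim L\mathfrak b_{Q'}(|x-x'|+s),\qquad x,x'\in\Omega\cap Q'.
\]
On a non-curved $Q\subset Q'$, estimate \eqref{noncurved} gives $|F|\lesssim s|\mathfrak a_{Q'}|$. Choose a coordinate direction in which $\mathfrak a_{Q'}$ has a component of size $\gtrsim|\mathfrak a_{Q'}|$. For large $C_*$, two non-curved squares in the same row in this direction are then at distance $\lesssim s$. Hence $Q'$ contains $\lesssim s'/s$ non-curved squares of side $s$. They contribute
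\[
\lesssim(s'/s)(s^2|\mathfrak a_{Q'}|)^{2/3}\le(s'^2|\mathfrak a_{Q'}|)^{2/3}.
\]
This proves \eqref{sumA}.

\step3{zones in a final square}
Write $A=A_Q$ and recall that $s^3\le A\lesssim1$. We cover $\Omega\cap Q$ by $\lesssim L$ zones, each with $\rho\le r\le s$ and $\mu:=\rho^2A/s$. In particular, $Z^+\subset Q^*$.

Extend $g$ to $H^2(\mathbb R^2)$ and mollify it at scale $\varepsilon^2$. This changes $g$ uniformly by $O(\varepsilon^3)$. As $\varphi$ is $1$-Lipschitz in its second argument, the total cost changes by $O(L\varepsilon^3)$. We may therefore assume that $\|D^2g\|_\Omega\lesssim\varepsilon$ and $|\nabla g|\lesssim L\varepsilon$.

If $A\le\varepsilon^{3/2}$, take one zone with $\rho=r=s$. Its size is $\lesssim1$ and its cost is $\lesssim A^2\le\varepsilon^3$. By \eqref{sumA} there are $\lesssim L^4/\varepsilon$ such squares.

Otherwise $Q$ is curved. Put
\[
\delta:=\varepsilon A^{-2/3}<1,\qquad \sigma:=|\partial_\nu\bar p|/A,\qquad \lambda_0:=C_0L(\varepsilon/A)^{2/9}.
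\]
Then $s^2\delta\le\varepsilon$. On $Q^*$ we have $|\nabla\sigma|\le1/s$ and $|\{\sigma\le\lambda\}|\lesssim\lambda s^2$. Take $C_0$ so large that $\lambda_0\ge16\delta^{2/9}$, and that $|\nabla g|\le A\lambda_0/4$ whenever $\lambda_0<1$.

The \emph{inner zone} is the part of $\Omega\cap Q$ where $\sigma\le\lambda_0$, or all of $\Omega\cap Q$ if $\lambda_0\ge1$. It has $\rho:=s\delta^{2/3}$ and $r:=s$. Its size is $\lesssim\lambda_0\delta^{-4/3}\approx L\varepsilon^{-10/9}A^{2/3}$. To bound its cost, restrict to a line in $Q^*$ with direction $\nu$, and put $m:=A/s$. If $\{|\bar p+g|\le t\}$ has length $l>0$ on this line, it contains three points with gaps at least $l/3$. Their second divided difference is $O(t/l^2)$. It also equals half an average of $\partial_\nu^2(\bar p+g)$ against a probability density bounded by $C/l$. Hence $m\lesssim t/l^2+l^{-1/2}\|\partial_\nu^2g\|_{\rm line}$, that is,
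\[
l\lesssim(t/m)^{1/2}+m^{-2}\|\partial_\nu^2g\|_{\rm line}^2.
\]
Now $\varphi(\mu,p)\lesssim\sum_{j\ge0}2^{-j}\mu\mathbf 1_{\{|p|\le2^j\mu\}}$ and $\mu=sA\delta^{4/3}$. Integrating over the lines, we bound the cost by a constant times
\[
\mu^2s^{-2}+s\mu^{3/2}m^{-1/2}+\mu m^{-2}\|D^2g\|_{Q^*}^2\lesssim A^2\delta^2+\|D^2g\|_{Q^*}^2.
\]

The \emph{outer zones} are the parts where $\lambda<\sigma\le2\lambda$, for $\lambda=2^j\lambda_0<1$ and $j\ge0$. In the last one we drop the upper bound on $\sigma$. They have $\rho:=s\delta^{1/2}\lambda^{3/4}$ and $r:=s\lambda/2$. Then $|Z^+|\lesssim\lambda s^2$, so the size is
\[
\lesssim\delta^{-1}\lambda^{-1/2}\le\delta^{-10/9}\lesssim\varepsilon^{-10/9}A^{2/3}.
\]
Moreover $Z^+\subset Q^*\cap\{\sigma>\lambda/2\}$. The latter set meets each line with direction $\nu$ in at most two intervals, and there $|\partial_\nu(\bar p+g)|\ge A\lambda/4$. Since $\mu=sA\delta\lambda^{3/2}$, the cost is
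\[
\lesssim\mu^2s^{-2}\lambda^{-3}+Ls\mu^2(A\lambda)^{-1}\lesssim LA^2\delta^2.
\]

Finally, $A^2\delta^2=\varepsilon^2A^{2/3}$, and the sets $Q^*$ overlap at most $CL$ times. Summation with \eqref{sumA} completes the proof.
\end{proof}

\subsection{The localization estimate}

\begin{theorem}[localization]\label{thm:loc}
In either case of \eqref{kappa} and for every $n\ge2$, there is a set $\G_n$ of $\lesssim n(\log n)^C$ triangles, each of diameter $\gtrsim n^{-C}$, such that on every mesh
\[
\eta_\ell^2\lesssim\iota_\ell^C\big(\eta_\ell^2(\G_n)+n^{-2\kappa}\big).
\]
\end{theorem}

\begin{proof}
We proceed in four steps.

\step1{choice of the sets}
For each dyadic $\varepsilon\le1/2$, fix a covering from Lemma \ref{lem:zones}. Let $C_1$ satisfy $d_T\le C_1h_T$ on all meshes, and put $c_1:=\min\{c_0,1/C_1\}$. For dyadic $\Lambda\ge64$, let $\G(\varepsilon,\Lambda)$ consist of all triangles $T$ obtainable by bisection such that, for some zone,
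\[
h_T\ge c_1\rho\Lambda^{-2}\quad\text{and}\quad\operatorname{dist}(T,Z)\le\rho+C_1h_T.
\]
Each covering disc accounts for $\lesssim\Lambda^4+L$ triangles, so $\#\G(\varepsilon,\Lambda)\lesssim L^C\Lambda^4\varepsilon^{-1/\kappa}$. Let $\G_n$ be the union of these sets over all pairs with $\Lambda^4\varepsilon^{-1/\kappa}\le n$. It has the asserted cardinality and diameters.

Now fix a mesh. Let $r_T$ be the larger of $t_T^{1/4}$ and the minimizing radius for $\Psi_T(t_T)$. By $\varphi(t,\cdot)\le t$ and the second bound in \eqref{ker},
\begin{equation}\label{radii}
\Psi_T(t_T,r_T)\lesssim\iota\Psi_T(t_T).
\end{equation}
Use these radii in Lemma \ref{lem:split} and put $g:=\tilde p-\bar p=S(\yl-\bar y)-\zf$. Together with Theorem \ref{thm:rel}, we get
\begin{equation}\label{gH}
\|g\|_{H^2(\Omega)}^2+\|H\|_\Omega^2+\int_\Omega\varphi(|\zn|,\pl)\le(C_2\iota\eta_\ell)^2.
\end{equation}
Let $\varepsilon$ be the smallest dyadic number with $C_2\iota\eta_\ell\le\varepsilon\le1/2$, or $\varepsilon=1/2$ if there is none. By \eqref{basic}, \eqref{psi}, and \eqref{ker}, $\min_Th_T^6\le\eta_\ell^2\lesssim\iota$. Therefore
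\[
\iota^{-1/2}\eta_\ell\lesssim\varepsilon\lesssim\iota\eta_\ell,\qquad L\lesssim\iota.
\]
The total cost of the zones at $g$ is $\lesssim\iota^C\eta_\ell^2$. For $\varepsilon=1/2$ this needs no bound on $g$, because $\varphi(\mu,\cdot)\le\mu$. Write $\G:=\G(\varepsilon,\Lambda)$, with $\Lambda$ still to be chosen.

\step2{adjoint indicators outside $\G$}
For $T'\in\T_\ell\setminus\G$, choose a zone that contains $x':=x_{T'}$, and denote its parameters by $\rho,\mu,r$. Then $d_{T'}\le\rho\Lambda^{-2}$. Apply Lemma \ref{lem:decay} with radius $\rho/\Lambda$ and $h=\rho\Lambda^{-2}$. Each $T\in\mathcal C$ belongs to $\G$ and satisfies $|x'-x_T|\le d_T+\rho/\Lambda$, whence $k_T(x')\gtrsim\Lambda^{-2}$. With \eqref{near} and the third bound in \eqref{ker}, we obtain
\begin{equation}\label{three}
t_{T'}\lesssim\frac\mu\Lambda+\frac\rho\Lambda\|H\|_{B(x',\rho)}+\sum_{T:\ |x'-x_T|<r_T/4+\rho/\Lambda}k_T(x')\lambda_Tt_T,
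\end{equation}
where $\lambda_T:=\iota\Lambda^{-\gamma}+\Lambda^2\mathbf 1_{\{T\in\G\}}$. By \eqref{jensen}, we may insert the three terms into $\Psi_{T'}$ separately and then sum over $T'$.

For the first term, use $\Psi_{T'}(\mu/\Lambda)\lesssim\Lambda^{-1}\Psi_{T'}(\mu,r)$ and $K_{T'}(r)\lesssim r^{-2}$. By \eqref{shift},
\[
\varphi(\mu,\pl)\le2\varphi(\mu,\bar p+g)+\varphi(|\zn|,\pl).
\]
The bound on the total cost, \eqref{ker}, and \eqref{gH} show that the contribution is $\lesssim\Lambda^{-1}\iota^C\eta_\ell^2$.

For the second term, \eqref{psi} and \eqref{ker} give $\Psi_{T'}(t)\lesssim\iota t|T'|/R_{T'}$. We have $\sum|T'|R_{T'}^{-2}\lesssim\iota$. Grouping the values $\rho\le\varepsilon^{1/2}$ dyadically gives
\[
\sum_{T'}|T'|\rho^2\|H\|_{B(x',\rho)}^2\lesssim\varepsilon^2\|H\|_\Omega^2.
\]
By the Cauchy--Schwarz inequality, the contribution is again $\lesssim\Lambda^{-1}\iota^C\eta_\ell^2$.

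In the third term, the elements with $t_T\le256\varepsilon^2\Lambda^{-4}$ add up to at most $C\iota^2\varepsilon^2\Lambda^{-2}$. Since $\sum_{T'}\Psi_{T'}(t)\lesssim\iota t$, they contribute $\lesssim\Lambda^{-2}\iota^C\eta_\ell^2$. All other elements have $r_T\ge4\rho/\Lambda$, so that $|x'-x_T|<r_T/2$ and $16d_{T'}\le r_T$. By \eqref{jensen}, \eqref{transfer}, and \eqref{radii}, they contribute
\[
\lesssim\iota^2\sum_T\max\{\lambda_T,\lambda_T^2\}\Psi_T(t_T,r_T)\lesssim\iota^5\Lambda^{-\gamma}\eta_\ell^2+\iota^3\Lambda^4\eta_\ell^2(\G).
\]

\step3{state indicators outside $\G$}
Put $h:=\varepsilon^{1/2}\Lambda^{-2}$. Every element with $h_T\ge c_0h$ lies in $\G$. Compare $\yl$ with the Galerkin approximation of $\hat y$ on $\T_\ell^h$. C\'ea's lemma, the residual representation, and \eqref{c0} give
\[
\|\nabla(\hat y-\yl)\|_\Omega^2\lesssim h^2+\sum_{h_T\ge c_0h}h_T^{-2}E_{st,T}^2\lesssim h^2+h^{-2}\eta_\ell^2(\G).
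\]
For $T'\notin\G$ we have $d_{T'}\le h$. As at the end of the proof of Lemma \ref{lem:decay},
\[
E_{st,T'}^2\lesssim h^2\|\nabla(\hat y-\yl)\|_{\omega_{T'}}^2+h^4\|D^2\hat y\|_{\omega_{T'}}^2.
\]
Thus $\sum_{T'\notin\G}(E_{st,T'}^2+h_{T'}^6)\lesssim\varepsilon^2\Lambda^{-8}+\eta_\ell^2(\G)$.

\step4{absorption}
We have shown that
\[
\eta_\ell^2\lesssim\iota^C\Lambda^{-\gamma}\eta_\ell^2+\iota^3\Lambda^4\eta_\ell^2(\G).
\]
Choose $\Lambda\approx\iota^{C/\gamma}$ large enough to absorb the first term on the right. If $\Lambda^4\varepsilon^{-1/\kappa}\le n$, then $\G\subset\G_n$ and the assertion follows. Otherwise $\eta_\ell\lesssim\iota^{1/2}\varepsilon\lesssim\iota^Cn^{-\kappa}$.
\end{proof}

\section{Rates of convergence}\label{sec:rate}

In the following loop, each element accumulates its indicators in a counter and is bisected when the counter is full. This rule turns Theorem \ref{thm:loc} into a rate without any contraction property. A step may mark only one element.

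\begin{algo}[adaptive loop]\label{alg}
Given $\T_0$ and a tolerance $\tau$, set $\ell=0$ and $c_T=0$ for all $T\in\T_0$.
\begin{enumerate}
\item Solve \eqref{opth} and compute \eqref{est}. Stop if $\eta_\ell\le\tau$.
\item Put $\Delta_\ell:=\min_T(1-c_T)/E_T^2$ and replace each $c_T$ by $c_T+\Delta_\ell E_T^2$.
\item Bisect the elements of $\mathcal M_\ell:=\{T:c_T=1\}$ and restore conformity. Give new elements the counter $0$, increase $\ell$, and return to (1).
\end{enumerate}
\end{algo}

\begin{theorem}[rates of the adaptive loop]\label{thm:rate}
Let $\Omega$ be a convex polygon and $f,y_\Omega\in L^2(\Omega)$. Take $\kappa=9/10$ if $y_\Omega\in H^2(\Omega)$, or $\kappa=1/(2-\beta)$ if \eqref{S} holds with $\beta\in[0,1]$. For every $0<\tau\le1/2$, Algorithm \ref{alg} terminates, and its final mesh satisfies
\[
\#\T_\ell\lesssim\tau^{-1/\kappa}|\log\tau|^C,\qquad \err\lesssim\tau|\log\tau|^{1/2}.
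\]
\end{theorem}

\begin{proof}
Suppose that the loop has produced $\T_\ell$, and put $N:=2+\#\T_\ell$.

\step1{control of $\iota$}
Some element of $\T_\ell$ has diameter $\gtrsim N^{-1/2}$. Each earlier mesh contains this element or one of its ancestors. Since $E_T^2\ge h_T^6$, the numbers $\Delta_j$ add up to at most $h_T^{-6}$ while $T$ is present. Summation over the ancestors gives $\sum_{j<\ell}\Delta_j\lesssim N^3$. On the other hand, $E_T^2\lesssim h_T$ by \eqref{basic} and \eqref{psi}. Every marked element thus satisfies $1=c_T\lesssim h_TN^3$. By (M2), $\iota_j\lesssim\log N$ for all $j\le\ell$.

\step2{counting}
Choose $n\approx\tau^{-1/\kappa}(\log N)^C$ so large that the term containing $n^{-2\kappa}$ in Theorem \ref{thm:loc} is at most $\tau^2/2$. For $j<\ell$ we have $\eta_j>\tau$, and therefore $\eta_j^2\lesssim(\log N)^C\eta_j^2(\G_n)$. Every marked element has a full counter, and no counter exceeds one. Hence
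\[
\sum_{j<\ell}\#\mathcal M_j\le\sum_{j<\ell}\Delta_j\eta_j^2\lesssim(\log N)^C\sum_{j<\ell}\Delta_j\eta_j^2(\G_n)\le(\log N)^C\#\G_n.
\]
By (M3), $N\lesssim(\log N)^C\tau^{-1/\kappa}|\log\tau|^C$. This implies the asserted bound on $N$. Each step adds an element, so the loop terminates. Theorem \ref{thm:rel} and Step 1 give the bound on the error.
\end{proof}

The same rate can be attained in a way that persists under refinement.

\begin{corollary}[stability under refinement]\label{cor}
Under the assumptions of Theorem \ref{thm:rate}, for every $n\ge2$ there is a mesh with $\lesssim n(\log n)^C$ elements and $\iota\lesssim\log n$ such that each of its refinements $\T_\ell$ satisfies $\err\lesssim\iota_\ell^Cn^{-\kappa}$.
\end{corollary}

\begin{proof}
Bisect all triangles of $\G_n$ and their ancestors, and use (M2) and (M3). No refinement of the resulting mesh contains a member of $\G_n$. Now apply Theorems \ref{thm:loc} and \ref{thm:rel}.
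\end{proof}

\section{Sharpness of the exponent}\label{sec:sharp}

In this section $\Omega=(-1,1)^2$, and $\T_0$ consists of two triangles whose common side is their refinement edge. The uniform meshes of even generation are grids of square \emph{cells}, each cut by a diagonal.

\begin{lemma}[two nearby switching lines]\label{lem:lower}
Let $\mathcal I\subset(-\frac12,\frac12)$ be an open interval, and let $\|\bar p\|_{C^2(\bar\Omega)}+\|f\|_\Omega+\|y_\Omega\|_\Omega\le M_0$. There is $c=c(\mathcal I,M_0,a,b)\in(0,1)$ with the following property. Suppose that $\delta\le c$ is dyadic and $\bar p=x_1^2-\delta^2$ on $(-\frac12,\frac12)\times\mathcal I$. Then every mesh $\T$ with $\#\T\le c\delta^{-5/3}$ has a refinement $\T_\ell$, whose new elements have diameter $\gtrsim\delta^{10}$, such that
\[
\|\bar y-\yl\|_\Omega\ge c\,\delta^{3/2}.
\]
\end{lemma}

\begin{proof}
Constants depend only on $\mathcal I,M_0,a,b$, and $\delta$ is assumed small. Let $\mathcal I'$ be the middle half of $\mathcal I$. Choose $\chi\in C_c^\infty((-\frac12,\frac12)\times\mathcal I)$ with $0\le\chi\le1$ and $\chi=1$ on $(-\frac14,\frac14)\times\mathcal I'$. Put
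\[
r:=\delta^{1/3},\qquad q:=\chi\,e^{-|x_1|/r}\sin(x_2/r).
\]

\step1{the refinement}
Start from the uniform mesh with cells of side $\delta$. For a small $\vartheta>0$, let $P$ be the union of the cells on which
\[
r\le x_1\le2r,\qquad x_2\in\mathcal I',\qquad\sin(x_2/r)>0,\qquad|\cos(x_2/r)|\le\vartheta.
\]
It consists of $\lesssim1/r$ rectangles of diameter $\lesssim r$, and $|P|\approx\vartheta r$. Repeatedly bisect the elements of diameter above $\delta^{10}$ whose distance from $P$ exceeds a large fixed multiple of $\delta$. By (M2), no element in $P$ is bisected. Let $\T_\ell$ be the overlay of the result with $\T$.

All elements of $\T_\ell$ have diameter $\lesssim\delta$. Those not contained in a $C\delta$-neighborhood $P^+$ of $P$ have diameter at most $\delta^{10}$. Let $P_0$ be the union of the cells in $P$ whose two triangles belong to $\T_\ell$. Every other cell in $P$ contains an element of $\T$. Therefore
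\[
|P^+\setminus P_0|\lesssim\delta+\delta^2\#\T\le\delta+cr.
\]
Put $E:=\|\bar y-\yl\|_\Omega$. We may assume that $E\le c'\delta^{3/2}$ for a small constant $c'\le1$, since otherwise we are done. Then $g:=\bar p-\hat p$ satisfies $\|g\|_{H^2(\Omega)}\lesssim c'\delta^{3/2}$. C\'ea's lemma and duality give
\begin{equation}\label{zeta}
\|\nabla\zeta\|_\Omega\lesssim\delta|P|^{1/2},\qquad\|\zeta\|_\Omega\lesssim\delta^2r^{1/2}.
\end{equation}

\step2{the adjoint error on $\{x_1=0\}$}
Let $I$ be the nodal interpolation on $\T_\ell$. The kink of $q$ lies on mesh edges, and $(\nabla\zeta,\nabla q)_\Omega=(\nabla\zeta,\nabla(q-Iq))_\Omega$. On a cell $Q\subset P_0$, use centered coordinates $X$ and put $q_0:=X_1^2-X_2^2$. Then $Iq_0=0$. Since $q$ is harmonic there, Taylor's formula gives
\[
\nabla(q-Iq)=\alpha_Q\nabla q_0+O\big((\vartheta+\delta/r)\delta r^{-2}\big),\qquad\alpha_Q\approx r^{-2}.
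\]
The normal derivative of $q_0$ is $\delta$ on the vertical sides of $Q$ and $-\delta$ on the horizontal ones. Hence $(\nabla\pl,\nabla q_0)_Q=0$, and
\[
(\nabla\zeta,\nabla q_0)_Q=(\nabla(\bar p-g),\nabla q_0)_Q=\delta^4/3+O\big(\delta^2\|D^2g\|_{L^1(Q)}\big).
\]
On the other elements we use $|\nabla(q-Iq)|\lesssim h_Tr^{-2}$. With \eqref{zeta},
\[
\frac{r^2}{\delta^2}(\nabla\zeta,\nabla q)_\Omega\ge C^{-1}|P_0|-C\Big((\vartheta+\delta/r)|P|+|P|^{1/2}|P^+\setminus P_0|^{1/2}+\delta^{3/2}\Big),
\]
where $C$ does not depend on $\vartheta$. Fix first $\vartheta$ and then $c$ small enough. We obtain $(\nabla\zeta,\nabla q)_\Omega\gtrsim\delta^2/r$.

The distribution $-\Delta q$ is the sum of the line density $(2/r)\chi\sin(x_2/r)$ on $\{x_1=0\}$ and a function of $L^2$ norm $\lesssim r^{-1/2}$. By \eqref{zeta},
\[
\int(\chi\zeta)(0,x_2)\sin(x_2/r)\,dx_2\gtrsim\delta^2.
\]
The $H^{3/2}$ trace estimate bounds the same integral with $g$ in place of $\zeta$ by $Cr^{3/2}\|g\|_{H^2(\Omega)}\lesssim c'\delta^2$. For small $c'$, the function $\xi:=\bar p-\pl=g+\zeta$ therefore satisfies $\int|\chi\xi|(0,x_2)\,dx_2\gtrsim\delta^2$.

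\step3{a test function}
Let $\zeta'$ be the sum of the functions $\zeta_T$ from Lemma \ref{lem:split} over $T\subset P^+$. By \eqref{res}, \eqref{basic}, and duality, $\|\nabla(\zeta-\zeta')\|_\Omega\lesssim1$ and $\|\zeta-\zeta'\|_\Omega\lesssim\delta^{10}$. The trace of $\zeta-\zeta'$ on $\{x_1=0\}$ thus has $L^2$ norm $\lesssim\delta^5$.

Take $\chi_0\in C_c^\infty(-\frac14,\frac14)$ with $\chi_0=1$ on $[-\frac18,\frac18]$, and set
\[
\psi:=\chi\,\big(g+\chi_0(x_1/r)\zeta'\big).
\]
Since $\zeta'$ is harmonic for $x_1<r/2$, interior estimates and \eqref{zeta} give $\|\psi\|_{H^2(\Omega)}\lesssim\delta^{3/2}+\delta^2r^{-3/2}\lesssim\delta^{3/2}$. Consequently,
\begin{equation}\label{trace}
\int|\psi(0,x_2)|\,dx_2\gtrsim\delta^2,\qquad\int|\psi(x_1,x_2)-\psi(0,x_2)|\,dx_2\lesssim|x_1|\delta^{3/2}.
\end{equation}
On $\{|x_1|<r/8\}$, the difference $\psi-\chi\xi$ has $L^2$ norm $\lesssim\delta^{10}$. With $w:=\ul-\bar u$, we have $\|Sw\|_\Omega\lesssim E+\delta^2$, and so
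\begin{equation}\label{upper}
(w,\psi)_\Omega=-(Sw,\Delta\psi)_\Omega\lesssim(E+\delta^2)\delta^{3/2}.
\end{equation}

\step4{estimation of $(w,\psi)_\Omega$ from below}
By \eqref{sign}, $w\xi\ge0$, and $w\ne0$ implies $|\xi|\ge|\bar p|$. On $\operatorname{supp}\chi\cap\{|x_1|\ge r/8\}$ we have $\bar p\gtrsim r^2$. There, $w$ is nonzero on a set of measure $\lesssim r^{-4}\|\xi\|_\Omega^2\lesssim\delta^{5/3}$. As $|\psi|\lesssim\delta^{3/2}$, it follows that
\[
(w,\psi)_\Omega\ge\int_{|x_1|<2\delta}\chi w\xi-C\delta^{19/6}.
\]
For $0<\theta<1$, consider the strips $\Sigma_\pm:=\{0<\pm(x_1-\delta)<\theta\delta\}$. On $\Sigma_\pm\cap\operatorname{supp}\chi$ we have $0<\pm\bar p\le3\theta\delta^2$. Where also $\pm\xi>3\theta\delta^2$, the two adjoint states have opposite signs and $|w|=b-a$. Thus
\[
w\xi\ge(b-a)\big(\max\{\pm\xi,0\}-3\theta\delta^2\big)\quad\text{on }\Sigma_\pm\cap\operatorname{supp}\chi.
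\]
Integrating over both strips and using \eqref{trace}, we arrive at
\[
(w,\psi)_\Omega\ge C^{-1}\theta\delta^3-C\theta^2\delta^3-C\delta^{19/6}\gtrsim\delta^3
\]
for a small fixed $\theta$. Comparison with \eqref{upper} gives $E\gtrsim\delta^{3/2}$.
\end{proof}

\begin{theorem}[sharpness]\label{thm:sharp}
On the square above, there are $f\in L^\infty(\Omega)$ and $y_\Omega\in C^\infty(\bar\Omega)$ with a bang-bang optimal control, and numbers $N_j\to\infty$, with the following property. For every $\kappa'>9/10$ and all large $j$, each mesh with at most $N_j$ elements has a refinement $\T_\ell$, whose new elements have diameter at least $N_j^{-7}$, such that
\[
\|\bar y-\yl\|_\Omega\ge N_j^{-\kappa'}.
\]
Consequently, let $\eta'(\T)$ be any estimator that bounds the state error and satisfies $\eta'(\T')\lesssim\eta'(\T)$ for all refinements $\T'$ of $\T$, both with mesh-independent constants. Then $\min_{\#\T\le N}\eta'(\T)$ is not $O(N^{-\kappa'})$ for any $\kappa'>9/10$.
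\end{theorem}

\begin{proof}
Choose $\phi_j\in C_c^\infty(-\frac12,\frac12)$ with disjoint supports and with $\phi_j=1$ on an interval $\mathcal I_j$. Let $\phi$ be smooth on $\bar\Omega$, positive in $\Omega$, zero on $\partial\Omega$, and equal to one on $(-\frac12,\frac12)^2$. For dyadic $\delta_j$ with $\delta_j^2\|\phi_j\|_{C^{j+2}}\le2^{-j}$, put
\[
\bar p:=\phi\,\Big(x_1^2-\sum_j\delta_j^2\phi_j(x_2)\Big).
\]
This function is smooth and its zero set has measure zero. Define $\bar u$ by the sign rule in \eqref{opt}, and set $f:=-\bar u$ and $y_\Omega:=\Delta\bar p$. Then \eqref{opt} holds with $\bar y=0$.

The bound $M_0$ in Lemma \ref{lem:lower} can be taken independent of the choice of the $\delta_j$. We may therefore also require $\delta_j^{1/j}\le c_j:=c(\mathcal I_j,M_0,a,b)$. With $N_j:=c_j\delta_j^{-5/3}$, the lemma yields the lower bound $c_j\delta_j^{3/2}=N_j^{-9/10-o(1)}$. The last assertion follows because $\eta'(\T)$ bounds the state error on every refinement of $\T$.
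\end{proof}

Corollary \ref{cor} and Theorem \ref{thm:sharp} together show that, for $H^2$ targets, $9/10$ is exactly the best exponent for bounds that hold on a mesh and all its refinements, with powers of $\iota$ allowed.

\end{document}
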